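# A Decidable Fragment of Strategy Logic with Nested Goals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Satisfiability is undecidable for *Strategy Logic* (SL) and 2ExpTime-complete for its one-goal fragment SL[1G], in which a quantified strategy serves a single goal. We define a larger fragment, *Rigid-Choice Strategy Logic* (SL[RC]). Its sentences are in negation normal form. They may share strategies among goals, keep them across temporal operators, and rebind agents, under any alternation of quantifiers. Roughly, the restriction is that an alternative not confined to one play must have a side that is independent of the universally quantified strategies.

Over arbitrary concurrent game structures, every satisfiable SL[RC] sentence has a finite model. Satisfiability is $(k+2)$-ExpTime-complete at *depth* $k$, a measure of the nesting of existential quantifiers, and Tower-complete when the depth is unbounded. Depth 0 is already strictly more expressive than SL[1G], at the same complexity.

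## 1 Introduction

Logics for multi-agent systems describe what agents can enforce. In ATL\* [AHK02], strategies are implicit in coalition modalities. Strategy Logic [MMV10] makes them the values of variables, so that one strategy can be tested in several situations. This is how equilibria are expressed. It also makes satisfiability as hard as second-order arithmetic, even for Boolean combinations of next-time goals [Psh26].

Mogavero, Murano, Perelli, and Vardi [MMPV12, MMPV17] recovered decidability by pairing each quantifier prefix with one binding and one temporal goal. Their fragment SL[1G] has the bounded tree-model property and a 2ExpTime-complete satisfiability problem. In it, however, no strategy is used by two goals, and a nested quantification forgets all earlier strategies.

We show that decidability survives the removal of both limitations, provided that disjunction is controlled. We distinguish *rigid* variables, which are existential and chosen independently of all universal ones. Formulas whose free variables are rigid may be combined freely, and so may formulas about one play. Every other disjunction, including those implicit in until and release, needs a rigid side. Section 3 defines this fragment and its notion of depth.

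**Main result.** *Every satisfiable SL[RC] sentence has a model with finitely many states and actions. For each fixed $k\ge0$, satisfiability of SL[RC] sentences of depth at most $k$ is $(k+2)$-ExpTime-complete. For the whole fragment it is Tower-complete.*

Depth 0 contains SL[1G] and expresses the existence of subgame-perfect equilibria. Thus the case $k=0$ alone strengthens the theorem of [MMPV12]. The syntax of SL[RC] is not closed under negation, and dropping any of its three conditions on connectives leads to undecidability.

The proof for SL[1G] starts from invariance under decision-unwinding, which fails for SL[RC]. We instead translate formulas into automata whose transitions are guarded by equations between Skolem terms. Truth in an arbitrary structure yields a winning strategy in a game where the opponent must announce the equalities among actions before any action is chosen. This order of moves lets us eliminate universal quantifiers. For a sentence, the announcements can be restricted to unifiable systems of equations, and a finite parity game remains.

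*Related works.* Laroussinie and Markey [LM13] decide satisfiability of full SL on turn-based structures and on structures with a fixed finite action set. We impose neither restriction. Conjunctions of goals under one prefix were introduced in [MMS13]. The closest work is by Acar, Benerecetti, and Mogavero [ABM19], who prove PSpace-completeness for a flat conjunctive-goal fragment, with no quantifiers under temporal operators. Cheaper fragments of SL[1G] are studied in [BMP23]. We do not improve the bounds for these smaller logics.

The use of unification for binding fragments comes from [BM17, ABM19], and Lemma 5 is essentially the finite quasi-Herbrand theorem of Bova and Mogavero [BM17]. Our projection adapts the simulation of alternating automata [MS95]. One-goal subformulas are handled by the head/body device of [MMPV12]; see also [Sch08]. Our syntactic conditions resemble those of Maidl's deterministic ACTL [Mai00]. The lower bound combines the counter techniques of [VS85] and [SVW87].

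All proofs are in the appendixes.

## 2 Preliminaries

A *concurrent game structure* (CGS) is a tuple $\langle AP,Ag,Ac,St,\lambda,\tau,s_0\rangle$. The sets of propositions $AP$ and agents $Ag$ are finite and nonempty. The sets of actions $Ac$ and states $St$ are countable and nonempty. The labeling is $\lambda:St\to2^{AP}$, and $\tau:St\times Ac^{Ag}\to St$ gives the successor under each *decision*. A CGS is *finite* if $Ac$ and $St$ are finite.

Strategies map *tracks*, that is, finite sequences of consecutive states, to actions. Replacing a CGS by the tree of its tracks from $s_0$ therefore preserves all sentences. We work on such *trees*, where a strategy is a function $St\to Ac$. Different decisions may lead to the same child. If they never do, the tree is a *decision tree*.

We write $\exists x$ and $\forall x$ for the strategy quantifiers. Given an SL sentence, rename its bound variables apart and push negations inward. Then record on each temporal operator the binding $\flat:Ag\to Var$ in force there, and delete the binding operators and vacuous quantifiers. This gives, in polynomial time, an equivalent sentence in the *normal form*

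$$\varphi::=p\mid\neg p\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid \mathsf X_\flat\varphi\mid\varphi\,\mathsf U_\flat\,\varphi\mid\varphi\,\mathsf R_\flat\,\varphi\mid\exists x\,\varphi\mid\forall x\,\varphi .$$

Formulas are evaluated at triples $(\mathcal T,\chi,h)$ of a tree, an assignment of strategies to variables, and a node. Quantifiers range over all strategies. An operator with subscript $\flat$ has its LTL meaning along the *$(\chi,\flat)$-play*

$$h_0=h,\qquad h_{i+1}=\tau\bigl(h_i,\ a\mapsto\chi(\flat(a))(h_i)\bigr),$$

and its operands are evaluated under the same $\chi$. The operators $\mathsf F$ and $\mathsf G$ are the usual abbreviations.

An infinite sequence of priorities is *even* if its greatest recurring priority is even, and *odd* otherwise. In a parity game, Eloise wins the even plays, Abelard wins the odd ones, and a player who cannot move loses. Put $\exp_0(n)=n$ and $\exp_{k+1}(n)=2^{\exp_k(n)}$. We use these known results.

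- **(K1)** Parity games with finitely many priorities are determined on arbitrary arenas. Each player has one positional strategy that wins from all of that player's winning positions [EJ91, GW06]. A game of size $N$ with $j$ priorities is solvable in time $N^{O(j)}$ [Zie98].
- **(K2)** For an LTL formula $\psi$ over $P$, one can build a Büchi automaton with $2^{O(|\psi|+|P|)}$ states, labeled by subsets of $P$, whose accepting runs spell exactly the words violating $\psi$ [VW94].
- **(K3)** From a Büchi automaton with $m$ states, one can build a deterministic parity automaton for the complement, with $2^{O(m\log m)}$ states and $O(m)$ priorities [Pit07].
- **(K4)** Unifiability of a finite system of term equations is decidable in polynomial time [PW78].
- **(K5)** *Elementariness* [MMPV12, MMPV14]. Suppose the sentence $\wp\psi$ holds at $h$, where $\wp$ is a quantifier prefix and $\psi$ is an LTL formula with one binding. Then there are functions $\vartheta(h',z)$, one for each node $h'$ and existential variable $z$, that map actions of the universal variables preceding $z$ to an action. They have the following property: if every decision along a path from $h$ is obtained through them from some actions of the universal variables, then the path satisfies $\psi$.

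Result (K5) extends to free variables with given strategies. Build those strategies into $\tau$, and bind their agents to a fresh universal variable placed last in $\wp$.

## 3 Rigid-Choice Strategy Logic

**Syntax.** Every variable is declared *rigid* or *flexible*, and the declaration is part of the sentence. A formula is *rigid* if no flexible variable is free in it. It is *linear* if it is built from rigid formulas by $\wedge$, $\vee$, and temporal operators that all carry the same binding. In particular, rigid formulas are linear.

**Definition 1 (SL[RC] Syntax).** A sentence in normal form belongs to SL[RC] if the following hold.

1. Rigid variables are quantified only existentially, and only in front of rigid formulas.
2. Every non-linear subformula $\varphi_1\vee\varphi_2$ has a rigid disjunct.
3. In every non-linear subformula $\varphi_1\mathsf U_\flat\varphi_2$, the formula $\varphi_2$ is rigid.
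4. In every non-linear subformula $\varphi_1\mathsf R_\flat\varphi_2$, the formula $\varphi_1$ is rigid.

There is no condition on conjunction, next, bindings, or the quantification of flexible variables. Every normal-form sentence without universal quantifiers qualifies, with all variables declared rigid.

**Definition 2 (Depth).** A *block* is a maximal sequence of consecutive existential quantifiers of one sort. A *simple* formula is a rigid formula $\wp\psi$, where $\wp$ is a nonempty prefix of flexible variables and $\psi$ is linear. The *depth* of a sentence is the largest number of blocks on a branch of its syntax tree. We do not count a rigid block that begins the sentence, or blocks in the prefix of a simple subformula.

*Example 1 (Subgame Perfection).* Let agent $i$ have the LTL goal $\psi_i$, evaluated from the start of each subgame. Let $\flat$ bind each agent $i$ to $x_i$, and let $\flat'$ bind it to $z_i$. Let $\flat_i$ agree with $\flat$, except that it binds $i$ to $y_i$. A subgame-perfect equilibrium exists iff

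$$\exists\vec x\,\forall\vec z\ \mathsf G_{\flat'}\bigwedge_i\bigl((\psi_i)_\flat\vee\forall y_i\,(\neg\psi_i)_{\flat_i}\bigr).$$

With $\vec x$ rigid, this sentence has depth 0.

*Example 2 (Backup Controller).* Write bindings as pairs (environment, controller), and consider

$$\forall y\,\exists z\ \mathsf G_{(y,z)}\Bigl(\neg\mathit{fail}\vee\exists z'\bigl(\mathsf F_{(y,z')}\mathit{safe}\wedge\forall y'\,\mathsf G_{(y',z')}\neg\mathit{crash}\bigr)\Bigr).$$

After every failure, some backup restores safety against the original environment and avoids a crash against all environments. With all variables flexible, this sentence has depth 2.

**Theorem 1 (Expressiveness).** *SL[RC] of depth 0 contains the normal forms of all SL[1G] sentences, and is strictly more expressive than SL[1G].*

**Theorem 2 (Undecidable Relaxations).** *If any one of Items 2, 3, and 4 of Definition 1 is dropped, satisfiability becomes undecidable, already for two agents.*

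## 4 Strategy Quantifications

Fix a finite set $P\supseteq AP$ of propositions. From now on, trees are labeled by subsets of $P$.

**Guarded automata.** The automata below refer to actions only through equations, so they do not depend on an action set.

**Definition 3 (Guarded Automata).** An *automaton* over a finite set $V$ of variables has finitely many states, a set $I$ of initial states, and finitely many rules. Each state $q$ has a label $\mathrm{lab}(q)\subseteq P$, a priority, a finite nonempty set $C_q$ of *choices*, and a finite set $\Sigma_q$ of function symbols.

A *rule* is a tuple $(q,c,\gamma,q')$ with $c\in C_q$. Its *guard* $\gamma$ is a conjunction of equations $d_a=t$, preceded by existential quantifiers $\exists\vec u$. Here $d_a$ stands for the action of agent $a$, and $t$ is a term over $\Sigma_q$, $V$, and $\vec u$. The empty guard is $\top$.

The automaton is *separated* if the sets $\Sigma_q$ are pairwise disjoint. It is *choice-free* if every $C_q$ is a singleton.

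We give automata two semantics. The first is used to build models.

**Definition 4 (Acceptance).** Let $\mathcal T$ be a decision tree and $\chi$ an assignment on $V$. An *annotation* gives each node $h$ an interpretation of all symbols on $Ac$, and a choice $c_q(h)\in C_q$ for each state $q$.

A *thread* from $h$ is an infinite sequence $(h_i,q_i)$ along a branch, with $h_0=h$, $q_0\in I$, and $\mathrm{lab}(q_i)=\lambda(h_i)$. For each $i$, some rule $(q_i,c_{q_i}(h_i),\gamma,q_{i+1})$ must have a true guard. Symbols are read as annotated at $h_i$, each $x\in V$ as $\chi(x)(h_i)$, and $d$ as the decision leading to $h_{i+1}$.

The automaton *accepts* $(\mathcal T,\chi,h)$ if, for some annotation, all threads from $h$ are even.

The second semantics is used to analyze a given model. A *sketch* $\kappa$ interprets all symbols on $\mathbb N$, giving distinct symbols disjoint ranges. It also assigns numbers $x^\kappa$ and $d_a^\kappa$ to all $x\in V$ and all $d_a$.

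**Definition 5 (Sketch Game).** Let $\mathcal T$ be any tree and $\chi$ an assignment on $V$. The main positions are the pairs $(h,q)$ with $\mathrm{lab}(q)=\lambda(h)$, and they carry the priority of $q$. A round has four moves.

1. Eloise picks $c\in C_q$.
2. Abelard picks a sketch $\kappa$.
3. Eloise picks a *reply*: for each $f\in\Sigma_q$ of arity $r$, a function $\xi_f:\mathbb N^r\times Ac^r\to Ac$.
4. Abelard picks $\iota:\mathbb N\to Ac$ such that
$$\iota(x^\kappa)=\chi(x)(h),\qquad \iota(f^\kappa(\vec n))=\xi_f(\vec n,\iota(\vec n))$$
for all $x\in V$, $f\in\Sigma_q$, and $\vec n$. This determines $h'=\tau(h,\iota\circ d^\kappa)$. He also picks a rule $(q,c,\gamma,q')$ with $\gamma$ true in $\kappa$ and $\mathrm{lab}(q')=\lambda(h')$. Play continues at $(h',q')$.

Eloise *wins at* $(\mathcal T,\chi,h)$ if she wins from every main position $(h,q)$ with $q\in I$.

Intuitively, numbers are names for actions. The sketch settles which guards hold before the names receive their values.

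An automaton *captures* a formula $\varphi$ if both of the following hold.

- **(W)** On every tree, Eloise wins wherever $\varphi$ is true.
- **(A)** On every decision tree, $\varphi$ is true wherever the automaton accepts.

**Lemma 1 (Temporal Operators).** *Every LTL formula over $P$ with one binding is captured by a separated choice-free automaton. If such automata capture $\Phi$ and $\Phi'$, then such automata also capture $\Phi\wedge\Phi'$, $p\vee\Phi$, $\mathsf X_\flat\Phi$, $\Phi\,\mathsf U_\flat\,p$, and $p\,\mathsf R_\flat\,\Phi$, for $p\in P$.*

**Universal quantifiers.** Let $\mathcal B$ be an automaton over $V\cup\{u\}$. The automaton $\mathrm{All}_u(\mathcal B)$ over $V$ is obtained by replacing every term $f(\vec t)$ by $f(u,\vec t)$ and prefixing every guard with $\exists u$. This preserves separation and choice-freeness.

**Lemma 2 (Universal Quantification).** *If a choice-free automaton $\mathcal B$ captures $\Phi$, then $\mathrm{All}_u(\mathcal B)$ captures $\forall u\,\Phi$.*

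This is where the restrictions on disjunction are needed. When Eloise has no choices, Abelard can make the automaton state a function of the current node. His actions for $u$ then form a single strategy.

**Existential quantifiers.** Let $\mathcal B$ be an automaton over a disjoint union $V\cup W$, and let $P'\subseteq P$. A *variant* of $(\mathcal T,\chi)$ extends $\chi$ to $W$ and changes the labeling only on $P'$.

Consider infinite words of letters $(\sigma_i,\Delta_i)$, where $\sigma_i\subseteq P$ and $\Delta_i$ is a set of rules of $\mathcal B$. A *trace* on such a word is a sequence of states with $q_0\in I$, $\mathrm{lab}(q_i)=\sigma_i$, and a rule from $q_i$ to $q_{i+1}$ in $\Delta_i$. A Büchi automaton with polynomially many states can guess an odd trace. By (K3), there is a deterministic parity automaton $\mathcal D$ that accepts a word iff all its traces are even. Let $S_0$ be its initial state and $\delta$ its transition function.

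**Definition 6 (Projection).** The automaton $\mathrm{Proj}_{W,P'}(\mathcal B)$ over $V$ is defined as follows.

- Its states are the pairs $m=(S,\sigma)$, with $S$ a state of $\mathcal D$ and $\sigma\subseteq P$. Such a state has label $\sigma$ and the priority of $S$. It is initial if $S=S_0$.
- The symbols of $m$ are a private copy $f_m$ of each symbol $f$ of $\mathcal B$, and a constant $x_m$ for each $x\in W$.
- A choice at $m$ is a pair $(\sigma^*,\vec c)$, where $\sigma^*\subseteq P$ agrees with $\sigma$ outside $P'$, and $\vec c\in\prod_qC_q$.
- For this choice, let $\Delta$ be any set of rules of $\mathcal B$ that agree with $\vec c$, and let $\sigma'\subseteq P$. There is a rule from $m$ to $(\delta(S,(\sigma^*,\Delta)),\sigma')$. Its guard is the conjunction of the guards in $\Delta$, with bound variables renamed apart, each $f$ replaced by $f_m$, and each $x\in W$ by $x_m$.

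The projection is separated. It is choice-free if $\mathcal B$ is choice-free and $P'=\emptyset$.

**Lemma 3 (Existential Quantification).** *Let $\mathcal A=\mathrm{Proj}_{W,P'}(\mathcal B)$.*

1. *If $\mathcal A$ accepts $(\mathcal T,\chi,h)$, then $\mathcal B$ accepts at $h$ in some variant.*
2. *If $\mathcal B$ is separated and Eloise wins for $\mathcal B$ at $h$ in some variant, then she wins for $\mathcal A$ at $(\mathcal T,\chi,h)$.*

*In particular, if a separated $\mathcal B$ captures $\Phi$, then $\mathrm{Proj}_{W,\emptyset}(\mathcal B)$ captures $\exists W\,\Phi$.*

## 5 Model Properties

**Full sentences.** Write an SL[RC] sentence as $\varphi=\exists W\theta$, where $W$ is its initial rigid block, possibly empty. Let $P$ consist of $AP$ and a fresh proposition $p_\rho$ for each occurrence $\rho$ of a rigid subformula. The truth of $\rho$ is guessed at the nearest enclosing rigid block. Flexible quantifiers then see it as a proposition, so their automata stay choice-free.

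**Lemma 4 (Sentence Automaton).** *One can build an automaton $\mathcal B$ over $W$ with the following properties, where $\mathcal A_\varphi=\mathrm{Proj}_{W,P}(\mathcal B)$.*

1. *On decision trees, $\theta$ holds wherever $\mathcal B$ accepts.*
2. *If a tree satisfies $\varphi$, then Eloise wins for $\mathcal A_\varphi$ at the root of that tree with all labels erased.*

**Finite models.** The guards of $\mathcal A_\varphi$ mention no strategy variables. Call such a guard *unifiable* if its equations are unifiable, with the $d_a$ and the bound variables as unknowns.

**Definition 7 (Satisfiability Game).** The finite parity game $\Gamma_\varphi$ is played on the states of $\mathcal A_\varphi$ with empty label, starting at the initial one. In each round, Eloise picks a choice. Abelard then follows a rule for that choice whose guard is unifiable and whose target has empty label.

The next lemma supplies a finite action set on which no other guard can hold.

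**Lemma 5 (Finite Algebras; cf. [BM17]).** *Given finitely many non-unifiable finite systems of equations over a finite signature, there is a finite nonempty algebra in which none of them has a solution.*

**Theorem 3 (SL[RC] Finite-Model Property).** *For an SL[RC] sentence $\varphi$, the following are equivalent.*

1. *$\varphi$ is satisfiable.*
2. *Eloise wins $\Gamma_\varphi$.*
3. *$\varphi$ has a finite model whose tree of tracks is a decision tree.*

Item 3 gives the bounded tree-model property as well.

## 6 Satisfiability Procedure

The procedure builds and solves $\Gamma_\varphi$. It never constructs the action set. The LTL automata cost one exponential, each level of depth costs one, and the outermost projection costs one more.

All these exponentials are necessary. At depth $k$, a sentence of polynomial size can relate nodes at a distance of at least $\exp_{k+1}(n)$. It can therefore describe alternating computations in that much space.

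**Theorem 4 (SL[RC] Satisfiability).** *For every fixed $k\ge0$, satisfiability of SL[RC] sentences of depth at most $k$ is $(k+2)$-ExpTime-complete. Without a bound on the depth, it is Tower-complete under elementary reductions. The lower bounds hold with one agent.*

## A Proofs of Section 3

**Proof of Theorem 1.** Declare all variables of an SL[1G] sentence flexible. Pushing negations inward only dualizes prefixes and goals. Each quantified goal is a sentence, hence rigid, and its matrix is linear. So Definition 1 holds, and every block lies in the prefix of a simple formula.

For strictness, take all variables rigid in

$$\exists x\,\exists y\,\exists y'\,\bigl(\mathsf X_{(x,y)}\mathsf X_{(x,y)}\,p\ \wedge\ \mathsf X_{(x,y')}\mathsf X_{(x,y')}\neg p\bigr).$$

This sentence has depth 0. The theorems on model properties in [MMPV12] show that it distinguishes two CGSs with the same decision-unwinding, and that no SL[1G] sentence does. ∎

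**Proof of Theorem 2.** Satisfiability is undecidable for first-order sentences with binary predicates and no equality. Take one in prenex conjunctive normal form, and declare its variables flexible. Replace each literal $Q(y,y')$ by $\mathsf X_{(y,y')}p_Q$, and each literal $\neg Q(y,y')$ by $\mathsf X_{(y,y')}\neg p_Q$.

Only the actions at the root matter. The root's transitions define a first-order structure on $Ac$, and every countable structure arises in this way. By Löwenheim–Skolem, the two sentences are equisatisfiable. Only Item 2 can be violated.

For the other items, add the conjunct $s\wedge\forall y\forall y'\,\mathsf X_{(y,y')}\neg s$, with $s$ fresh. At the root, for any literal $l$, the formula $\Phi\vee\mathsf X_\flat l$ is then equivalent to each of

$$s\ \mathsf U_\flat\bigl((\neg s\vee\Phi)\wedge(s\vee l)\bigr),\qquad(\neg s\vee\Phi)\ \mathsf R_\flat\,(s\vee l).$$

Rewrite every clause, one literal at a time. The first form can violate only Item 3, and the second only Item 4. ∎

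## B Proofs of Section 4

**Proof of Lemma 1.** Let $\gamma_\flat=\bigwedge_a d_a=\flat(a)$. In a thread, a rule with this guard leads to the next node of the $(\chi,\flat)$-play. The same holds in the sketch game, because $\iota(d_a^\kappa)=\iota(\flat(a)^\kappa)=\chi(\flat(a))(h)$.

For an LTL formula $\psi$, take the automaton of (K2), with no symbols. Give accepting states priority 1 and the others priority 0. Guard all transitions by $\gamma_\flat$, or by $\top$ if $\psi$ has no temporal operator. An odd thread exists if $\psi$ is false, and no odd play exists if $\psi$ is true.

For $\Phi\wedge\Phi'$, take the disjoint union. Now let $I$ be the initial set of the automaton for $\Phi$, and put $I^-=\{q\in I:p\notin\mathrm{lab}(q)\}$. For $p\vee\Phi$, replace $I$ by $I^-$. Both cases are immediate.

For the remaining operators, add states $s_\sigma$ with label $\sigma$, one choice, and no symbols. Give them rules guarded by $\gamma_\flat$, as follows.

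| Formula | New states | Priority | New initial set $J$ | Rule targets |
|---|---|---|---|---|
| $\mathsf X_\flat\Phi$ | all $s_\sigma$ | 0 | new states | $I$ |
| $\Phi\,\mathsf U_\flat\,p$ | $s_\sigma$ with $p\notin\sigma$ | 1 | new states and $I^-$ | $J$ |
| $p\,\mathsf R_\flat\,\Phi$ | $s_\sigma$ with $p\notin\sigma$ | 0 | new states and $I$ | $J$ |

The new states follow the $(\chi,\flat)$-play. The old automaton is entered exactly at the nodes where the formula requires $\Phi$. One can stay in the new states forever only in the last two cases, and only when $p$ never holds on the play. That sequence is odd for until and even for release. Both (W) and (A) follow. ∎

**Proof of Lemma 2.** *(A).* Fix an accepting annotation for $\mathrm{All}_u(\mathcal B)$ and any strategy $g$. At each node $h'$, interpret each old symbol $f$ by fixing the first argument of the new one to $g(h')$. Every thread of $\mathcal B$ under $\chi[u\mapsto g]$ is then a thread of $\mathrm{All}_u(\mathcal B)$. Hence $\mathcal B$ accepts, and $\Phi$ holds for every $g$.

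*(W).* Suppose $\forall u\,\Phi$ holds at $(\mathcal T,\chi,h)$. Let $\Gamma^*$ be the sketch game of $\mathcal B$ with one change. No strategy is given for $u$. Instead, Abelard announces an action $b$ together with his sketch, and must later ensure $\iota(u^\kappa)=b$.

*Step 1: Eloise wins $\Gamma^*$ at $h$.* Otherwise, by (K1), Abelard has a positional winning strategy from some initial position $(h,q_0)$. We define inductively a set $H$ of nodes and a state $q(h')$ for each $h'\in H$. Start with $h\in H$ and $q(h)=q_0$.

Let $h'\in H$, and let $(\kappa,b)$ be his move at $(h',q(h'))$. This move is unique because Eloise has only one choice. Put $g(h')=b$. Add a child $h''$ to $H$ if his answer to some reply leads to $h''$. Fix one such reply. Let $r(h'')$ be the rule in his answer, and let $q(h'')$ be its target. Outside $H$, define $g$ arbitrarily.

Now consider the ordinary game of $\mathcal B$ under $\chi[u\mapsto g]$. At $(h',q(h'))$, Abelard plays the same sketch as in $\Gamma^*$ and answers each reply with the same $\iota$. This determines a child $h''\in H$, and he takes the rule $r(h'')$. The rule is legal, since the truth of its guard depends only on the sketch.

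He is never stuck. Moreover, every resulting sequence of main positions also occurs in a play of $\Gamma^*$ that follows his winning strategy, namely the play with the fixed replies. So he wins. This contradicts (W) for $\mathcal B$, since $\Phi$ holds under $\chi[u\mapsto g]$.

*Step 2: Eloise wins for $\mathrm{All}_u(\mathcal B)$.* Fix a positional winning strategy for her in $\Gamma^*$. Given a sketch $\kappa$ for $\mathrm{All}_u(\mathcal B)$ and $n\in\mathbb N$, let $\kappa_n$ assign $n$ to $u$ and interpret each $f$ as $f^\kappa(n,\cdot)$. Ranges remain disjoint, so $\kappa_n$ is a sketch for $\mathcal B$. Let $\xi^{n,b}$ be her reply to $(\kappa_n,b)$ at the current position of $\Gamma^*$. She replies to $\kappa$ with

$$\xi_f\bigl((n,\vec n),(b,\vec b)\bigr)=\xi^{n,b}_f(\vec n,\vec b).$$

Suppose Abelard answers with $\iota$ and a rule whose guard has the witness $n$ for $u$. Then $\iota$ and the corresponding rule of $\mathcal B$ are a legal answer to $\xi^{n,\iota(n)}$ in $\Gamma^*$. Thus every play has the same main positions as a play that follows her winning strategy. ∎

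**Proof of Lemma 3.** *Item 1.* Fix an accepting annotation. We define a state $m(h')$ at each node $h'$ of the subtree at $h$, starting with $m(h)=(S_0,\lambda(h))$.

Let $m=m(h')=(S,\lambda(h'))$, and let $(\sigma^*,\vec c)$ be its annotated choice at $h'$. In the variant, give $h'$ the label $\sigma^*$, and let each $x\in W$ play the value of $x_m$. Annotate $h'$ for $\mathcal B$ with $\vec c$, reading each $f$ as $f_m$.

For a decision $d$, let $\Delta$ consist of all rules that agree with $\vec c$ and whose guards are now true. For $h''=\tau(h',d)$, put

$$m(h'')=\bigl(\delta(S,(\sigma^*,\Delta)),\lambda(h'')\bigr).$$

This is well defined on a decision tree.

Along any branch, these states form a thread of $\mathcal A$. Hence $\mathcal D$ accepts the corresponding word. Every thread of $\mathcal B$ on that branch is a trace on the word, and is therefore even.

*Item 2.* Fix the variant and a positional strategy for $\mathcal B$ as in (K1). At $(h',m)$, Eloise chooses $(\sigma^*,\vec c)$, where $\sigma^*$ is the variant's label of $h'$ and $c_q$ is her choice at $(h',q)$.

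Abelard's sketch *induces* a sketch for $\mathcal B$, in which $f$ is read as $f_m$ and each $x\in W$ as $x_m$. For $x_m$, she replies with the action of $x$ at $h'$ in the variant. For $f_m$ with $f\in\Sigma_q$, she uses her reply at $(h',q)$ to the induced sketch. Separation makes $q$ unique. Whenever $(h',q)$ is not a position, the corresponding choice and replies are arbitrary.

In an infinite play, Abelard's rules determine a word of letters $(\sigma^*,\Delta)$. Take a trace on this word. In every round, its rule has a true guard in the induced sketch, and Abelard's $\iota$ meets the constraints at its current state. The trace is thus a play for $\mathcal B$ that follows her winning strategy, so it is even. Hence $\mathcal D$ accepts the word, and she wins. ∎

## C Proofs of Section 5

**Proof of Lemma 4.** We treat the sentence and all its subformulas $\exists W\theta$ with $W$ a rigid block, by induction on their nesting. Automata are taken over the variables in scope. For each such formula we build $\mathcal B$ with two properties.

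- **(i)** On decision trees, $\theta$ holds wherever $\mathcal B$ accepts.
- **(ii)** Let $P'$ contain all the fresh propositions. If $\theta$ holds at $h$ in a variant of $(\mathcal T,\chi)$, then Eloise wins for $\mathrm{Proj}_{W,P'}(\mathcal B)$ at $(\mathcal T,\chi,h)$.

For a nested block, take $P'=P\setminus AP$. By (i), (ii), and Lemma 3(1), the projection captures $\exists W\theta$. For the sentence, $P'=P$ gives the lemma.

*Components.* Let $\mathcal L$ consist of the occurrences of rigid subformulas of $\theta$, including $\theta$, that are not in the scope of a rigid quantifier of $\theta$. For $\rho\in\mathcal L$, put $\hat\rho=\rho$ if $\rho$ is a literal or begins with a rigid block. Otherwise, obtain $\hat\rho$ by replacing each maximal proper rigid subformula $\rho'$ by $p_{\rho'}$. These $\rho'$ belong to $\mathcal L$. We define an automaton $\mathcal A_\rho$ by cases.

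(a) If $\rho$ begins with a rigid block, induction gives a separated automaton capturing it.

(b) Suppose $\rho=\wp\psi$ is simple and $\wp$ contains an existential variable. Then $\hat\rho=\wp\hat\psi$, where $\hat\psi$ is an LTL formula with one binding $\flat$. Every variable of $\wp$ occurs in $\flat$, since no quantifier is vacuous.

Take two copies $(q,0)$ and $(q,1)$ of each state of the LTL automaton for $\hat\psi$ from Lemma 1. The initial states are the $(q,0)$ with $q$ initial. Each transition $q\to q'$ gives rules from $(q,j)$ to $(q',1)$, for $j=0,1$, with guard

$$\gamma_j=\exists\vec y\ \bigwedge_a d_a=t_j(\flat(a)).$$

Here $\vec y$ lists the universal variables of $\wp$. For an existential variable $z$ of $\wp$, the term $t_j(z)$ is a new symbol $z_j$ applied to the universal variables preceding $z$. For every other variable $x$, put $t_j(x)=x$.

This automaton need not be separated, but it satisfies (A) for $\hat\rho$. Indeed, let $z$ play according to $z_0$ at the starting node and according to $z_1$ below it. This strategy depends only on the universal strategies preceding $z$. A resulting play that violated $\hat\psi$ would carry an odd thread.

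(c) In all other cases, $\hat\rho$ is built from one-binding LTL formulas by flexible quantifiers and the operations of Lemma 1. To see this, note first that if $\rho$ is a literal or has a Boolean or temporal main operator, then $\hat\rho$ is itself such an LTL formula. Otherwise, each non-rigid linear subformula that remains becomes one. In the non-linear subformulas, the rigid operands required by Definition 1 become propositions. Lemmas 1–3 therefore give a separated choice-free automaton capturing $\hat\rho$, with one projection for each block.

*The automaton $\mathcal B$.* Take the disjoint union of all $\mathcal A_\rho$ and the LTL automaton for $p_\theta$. Add states $s_\sigma$ for $\sigma\subseteq P$, with label $\sigma$, priority 0, one choice, and no symbols. Let $J$ contain these states and, for each $\rho$, the initial states of $\mathcal A_\rho$ whose labels contain $p_\rho$. Add rules with guard $\top$ from every $s_\sigma$ to every state of $J$. The initial states are those in $J$ and those of the automaton for $p_\theta$.

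*Proof of (i).* Acceptance at $h$ implies that $p_\theta$ holds at $h$. It also implies that $\mathcal A_\rho$ accepts at every node of the subtree where $p_\rho$ holds. By (A), $\hat\rho$ holds at those nodes. Fresh propositions occur only positively, and rigid formulas do not depend on flexible variables. By induction on $\rho$, therefore, $p_\rho$ implies $\rho$ throughout the subtree. In particular, $\theta$ holds at $h$.

*Proof of (ii).* Relabel the variant so that $p_\rho$ holds exactly where $\rho$ does, for all $\rho\in\mathcal L$. Then $\hat\rho$ and $\rho$ agree everywhere.

Let $\mathcal B_0$ be $\mathcal B$ without the components of type (b). It is separated, and Eloise wins for it at $h$: a play either stays in the states $s_\sigma$ or enters a component at a node where its formula is true. In the projection, she treats the labels, the variables in $W$, and the choices and symbols of $\mathcal B_0$ as in Lemma 3(2). This makes all traces in $\mathcal B_0$ even.

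It remains to give her replies for a component $\mathcal A_\rho$ of type (b). For every node $h'$ where $\rho$ holds, fix functions $\vartheta_{h'}$ by (K5). Let $h_i$ be the node in round $i$. Her replies ignore their numerical arguments.

- For $z_0$, she uses $\vartheta_{h_i}(h_i,z)$, provided that $\rho$ holds at $h_i$.
- For $z_1$, she uses $\vartheta_{h_j}(h_i,z)$, where $j<i$ is the last round in which $\rho$ held and $\gamma_0$ was true in the induced sketch.

In the remaining cases she replies arbitrarily.

Consider a trace whose first state in this component occurs in round $j$. Then $\rho$ and $\gamma_0$ hold in that round, and $\gamma_1$ holds in every later round. Some agent is bound to an existential variable $z$ of $\wp$, and $z_0$ and $z_1$ have disjoint ranges. So $\gamma_0$ is false in every later round.

Eloise therefore uses $\vartheta_{h_j}$ from round $j$ on. In each such round, the decision $\iota\circ d^\kappa$ is obtained through $\vartheta_{h_j}$ from the $\iota$-images of the witnesses for $\vec y$. By (K5), the path from $h_j$ satisfies $\hat\psi$, so the trace is even. All traces are thus even, and she wins. ∎

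**Proof of Lemma 5.** It suffices to treat one system, since we can take the product of the resulting algebras. We use induction on a failing run of the unification algorithm of [MM82]. Deleting a trivial equation, reorienting an equation, and eliminating a variable preserve solvability in every algebra. Three cases remain.

*Clash.* For $f(\vec s)=g(\vec t)$ with $f\ne g$, use $\{0,1\}$, with $f$ constantly 0 and $g$ constantly 1.

*Occurs check.* Suppose the system contains $u=t$, where $u$ occurs properly in $t$. Let $(f_1,i_1),\dots,(f_m,i_m)$ be the symbols and argument positions on the path from the root of $t$ to that occurrence. Use the universe $\{0,1\}^m$, and define bit $j$ of $f(\vec b)$ as:

- bit $j+1$ of $b_{i_j}$, if $j<m$ and $f=f_j$;
- the complement of bit 1 of $b_{i_m}$, if $j=m$ and $f=f_m$;
- 0, otherwise.

Then $t$ and $u$ always differ in bit 1.

*Decomposition.* Suppose $f(s_1,\dots,s_r)=f(t_1,\dots,t_r)$ is replaced by the equations $s_i=t_i$, and the new system has no solution in a finite algebra $B$. Use $B\times B^r$, with all symbols acting as in $B$ on the first component. In the second component, $f$ records the first components of its arguments, and every other symbol returns a fixed tuple. A solution of the old system would project to a solution of the new one in $B$. ∎

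**Proof of Theorem 3.** *1 implies 2.* By Lemma 4(2), Eloise wins the sketch game of $\mathcal A_\varphi$ on a tree with empty labels. She plays $\Gamma_\varphi$ by simulating that game and copying her choices.

Let $\mathbb T$ be the term algebra over the symbols of $\mathcal A_\varphi$ and a countably infinite set of further constants. Identify its universe with $\mathbb N$. When Abelard picks a rule in $\Gamma_\varphi$, its guard has a solution in $\mathbb T$. The algebra, together with the values of the $d_a$ in this solution, is a sketch.

Let $\xi$ be Eloise's reply at the current state $m$. Define $\iota$ by recursion on terms. For $f\in\Sigma_m$, put $\iota(f(\vec t))=\xi_f(\vec t,\iota(\vec t))$, and give all other terms arbitrary values. There are no strategy variables, so $\iota$ and the rule form a legal move. The simulation thus continues forever and visits the same automaton states as the play of $\Gamma_\varphi$. That play is even.

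*2 implies 3.* By Lemma 5, take a finite algebra in which no non-unifiable guard of $\mathcal A_\varphi$ has a solution. Let its universe be $Ac$, and consider the decision tree $(Ac^{Ag})^*$ with empty labels. Annotate every node with this algebra and with the choices of a positional winning strategy in $\Gamma_\varphi$.

Every thread is a play of $\Gamma_\varphi$ that follows this strategy. Hence $\mathcal A_\varphi$ accepts. By Lemmas 3(1) and 4(1), a relabeling of the tree satisfies $\varphi$.

The annotation is the same at all nodes. In the proof of Lemma 3(1), the new label of a node therefore depends only on its automaton state $m$. Likewise, the state $m'$ of its $d$-child depends only on $m$ and $d$.

Form a finite CGS whose states are the pairs $(m,d)$ and an initial pair $((S_0,\emptyset),\bot)$. Decision $d$ leads from $(m,\cdot)$ to $(m',d)$, and labels are determined by the first component. Its tree of tracks is isomorphic to the relabeled decision tree.

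*3 implies 1* is immediate. ∎

## D Proofs of Section 6

**Proof of Theorem 4, upper bounds.** Let $n$ be the size of $\varphi$. We may assume $|P|=O(n)$. Define the size of an automaton as the length of its explicit description plus $2^{|P|}$.

The LTL automata and the components of type (b) have size $2^{O(n)}$. Apart from projections and disjoint unions, the construction has $O(n)$ steps. Each restricts the initial set, adds one argument to each symbol, or adds at most $2^{|P|}$ states and their rules. These steps are polynomial altogether.

A projection of an automaton of size $N$ has size $2^{N^{O(1)}}$ and $N^{O(1)}$ priorities, and it can be built within the same time bound. This follows from (K3), since there are at most $2^N$ sets of rules and $2^NN^N$ choices per state.

At depth $k$, projections are nested at most $k+1$ times. Hence $\mathcal A_\varphi$ has size $\exp_{k+2}(n^{O(1)})$ and $\exp_{k+1}(n^{O(1)})$ priorities. By (K4) and (K1), we can build and solve $\Gamma_\varphi$ in time $\exp_{k+2}(n^{O(1)})$. Theorem 3 gives correctness. For unbounded depth, the time is at most a tower of height $O(n)$.

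**Lower bounds.** We use one agent.

*Labels.* For an LTL formula $\psi$ over rigid formulas, write $\mathsf A\psi$ for $\forall y\,\psi$, where the displayed temporal operators bind the agent to a fresh flexible variable $y$. Define $\mathsf E\psi$ likewise with $\exists y$. These formulas are simple.

We include the conjunct $\mathsf{AG}(\mathsf{EX}e\wedge\mathsf{EX}\neg e)$, for a proposition $e$. A rigid variable $r$ is then used as a *label*, abbreviating the rigid formula $\mathsf X_re$, whose negation is $\mathsf X_r\neg e$. Every node has children of both kinds, so $\exists r$ ranges over all sets of nodes. Below, negations are applied only to quantifier-free formulas and are pushed inward.

*Long distances.* Put $\ell_0=2^n$ and $\ell_{k+1}=\ell_k2^{\ell_k}$, so that $\ell_k\ge\exp_{k+1}(n)$. Let $\Pi$ be a set of pairs of Boolean combinations of labels and propositions. We define a rigid formula $\mathrm{Sh}_k(\Pi)$ with this meaning:

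> For every $(a,b)\in\Pi$ and every node of the current subtree that satisfies $a$, all descendants of that node at distance $\ell_k$ satisfy $b$.

For $k=0$, put $\mathit{mark}=\mathsf X(e\wedge\mathsf{XG}\neg e)$ and $\mathit{at}(b)=\mathsf F(\mathit{mark}\wedge b)$. A path marks at most one node, and every node is marked by some path through it. For labels $c_0,\dots,c_n$, let

$$\mathit{inc}=\bigwedge_{j\le n}\Bigl(\mathsf Xc_j\leftrightarrow\bigl(c_j\oplus\bigwedge_{i<j}c_i\bigr)\Bigr),$$

$$\mathit{far}=\bigwedge_{j<n}\bigl(c_j\leftrightarrow\mathit{at}(c_j)\bigr)\wedge\bigvee_{t\in\{c_n,\neg c_n\}}\Bigl(t\wedge t\,\mathsf U\bigl(\neg t\,\mathsf U(\neg t\wedge\mathit{mark})\bigr)\Bigr).$$

Under $\mathsf G\,\mathit{inc}$, these labels count modulo $2^{n+1}$. Then $\mathit{far}$ says that the mark lies ahead at a multiple of $2^n$, and that $c_n$ changes exactly once on the way. This means that the distance is exactly $2^n$. So we may take

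$$\mathrm{Sh}_0(\Pi)=\exists c_0\cdots\exists c_n\ \mathsf{AG}\Bigl(\mathit{inc}\wedge\bigwedge_{(a,b)\in\Pi}\bigl(a\wedge\mathit{far}\to\mathit{at}(b)\bigr)\Bigr).$$

For the inductive step, write $\ell=\ell_k$ and use new labels $o,z,r,v,c$. Define

$$\mathit{Init}=o\wedge\mathsf{XG}\neg o\wedge\mathsf G(\neg z\to\mathsf X\neg z),$$

$$\mathit{Loc}=\mathit{Init}\wedge r\wedge\neg c\wedge\mathsf G(\neg o\wedge\mathsf Xz\to\neg r)\wedge\mathsf G(z\to\neg v)\wedge\mathsf G\bigl(\mathsf Xc\leftrightarrow(r\vee(c\wedge v))\bigr),$$

$$\Pi_0=\{(o,z),\ (\neg o,\neg z),\ (r,r),\ (\neg r,\neg r),\ (v\oplus c,v),\ (\neg(v\oplus c),\neg v)\}.$$

Exactly one labeling of the current subtree satisfies $\mathsf A\mathit{Loc}\wedge\mathrm{Sh}_k(\Pi_0)$. It depends only on the distance from the current node:

- $o$ holds exactly at distance 0, and $z$ exactly at distances up to $\ell$;
- $r$ holds exactly at multiples of $\ell$;
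- $v$ and $c$ are false at distance 0;
- at distances $j\ell+1,\dots,(j+1)\ell$, the label $v$ spells $j\bmod2^\ell$, least significant bit first, and $c$ gives the carries for adding one.

Thus $\mathit{ov}=r\wedge c\wedge v$ first holds at distance $\ell2^\ell=\ell_{k+1}$. We take

$$\mathrm{Sh}_{k+1}(\Pi)=\mathsf{AG}\ \exists o,z,r,v,c\ \Bigl(\mathsf A\mathit{Loc}\wedge\mathrm{Sh}_k(\Pi_0)\wedge\bigwedge_{(a,b)\in\Pi}\mathsf A\bigl(a\to\neg\mathit{ov}\,\mathsf U\,(\mathit{ov}\wedge b)\bigr)\Bigr).$$

The block of $\mathrm{Sh}_0$ can be moved across conjunctions into the enclosing block, or to the front of the sentence when $k=0$. A top-level conjunct $\mathrm{Sh}_k(\Pi)$ then contributes depth $k$. Its size is polynomial in $n$, $k$, and the size of $\Pi$.

*Computations.* By [CKS81], a language in $(k+2)$-ExpTime is decided by an alternating machine $M$ in space $\exp_{k+1}(n)$, with $n$ polynomial in the input length. Choose $n$ so that $\ell=\ell_k$ exceeds both the space used and the input length. We may assume that every configuration has two successors, numbered 0 and 1, and that every computation reaches a halting configuration, which then repeats.

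Write a configuration as $\#$ followed by $\ell$ letters, with the machine state attached to the scanned letter. Each letter of successor $m$ is a function $\mathrm{next}_m(\alpha,\beta,\gamma)$ of the old letter $\beta$ and its neighbors. This function preserves $\#$.

Atomic propositions give each node a letter, copies of the two preceding letters, a move bit $m$, and the bits $o$ and $z$. One further bit records whether a universal state has occurred since the last $\#$. A formula $\mathsf A\psi$ of polynomial size states the following.

- $\mathit{Init}$ holds, and the root carries the triple $(\square,\square,\#)$, where $\square$ is the blank. The copies and the further bit are updated correctly.
- The first letters spell the initial state and the input. Every later node satisfying $z$ carries a blank.
- The bit $m$ changes only at nodes carrying $\#$. If the configuration just completed is universal, then $m$ equals the truth value of $e$ at that node.
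- No rejecting state occurs.

Add $\mathrm{Sh}_k(\Pi)$, where $\Pi$ contains $(o,z)$ and $(\neg o,\neg z)$. For each triple $T$ and each $j\in\{0,1\}$, it also contains the pair

$$\bigl(\text{the node carries }T,\quad m=j\to\text{the letter is }\mathrm{next}_j(T)\bigr).$$

A node at distance $t$ from the root carries the letters at distances $t-2$, $t-1$, and $t$. Distance $t+\ell$ is the place of the middle letter in the next configuration. So every branch spells a computation from the initial configuration.

Every node has an $e$-child and a $\neg e$-child, so both successors of each universal configuration occur. Since no rejecting state occurs, the existence of a model implies that $M$ accepts. Conversely, if $M$ accepts, label the full binary tree according to an accepting strategy, with $e$ marking right children. This gives a model, and proves $(k+2)$-ExpTime-hardness.

The reduction is uniform in $k$. Every language in Tower is decidable in space bounded by a tower whose height is elementary in the input length [Schm16]. Taking that height as $k$ gives an elementary reduction, and hence Tower-hardness. ∎
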